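# The Price of Model Selection in Infinite Dimensional Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace information criterion (SIC) estimates the generalization error of a linear learning method in a reproducing kernel Hilbert space (RKHS) without bias, up to a constant. Unbiasedness does not tell us how good the selected model is, or how good it could have been.

We determine the best possible performance of model selection for arbitrary linear learning methods, sample points and quadratic error measures, under Gaussian noise of known variance. One convex program gives, up to universal constants, the optimal error exponent for deciding which of two models is better. The exponent is attained by a criterion of the same form as SIC with a different, generally biased, matrix. This yields the exact order of the smallest excess error for two models, and a necessary and sufficient condition for asymptotically optimal selection among boundedly many. For $M$ models, it gives the best constant in an oracle inequality to within a factor $\log M$. The bounds do not depend on the dimension, and the models need not be nested or commute.

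For ridge parameter selection in the RKHS norm, we find the order of the best constant in closed form for every kernel matrix. With geometrically decaying eigenvalues it is the power $2/3$ of the logarithm of the condition number, whereas SIC pays the condition number itself. For kernel subset regression, every method can be forced to pay the condition number.

**Keywords:** Model selection, subspace information criterion, oracle inequality, minimax lower bound, kernel regression, reproducing kernel Hilbert space, semidefinite programming.

## 1. Introduction

The generalization error is estimated mainly in order to choose a model. When error is measured at the training points, this choice is well understood for linear methods: unbiased risk estimation and its refinements come close to the best candidate in great generality (Li, 1987; Kneip, 1994; Arlot and Bach, 2009; Bellec, 2018; Peng, 2026). In learning, however, we usually care about the function away from the training points.

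SIC (Sugiyama and Ogawa, 2001) addresses this by using the RKHS norm. Sugiyama and Müller (2002) extended it to infinite dimensional spaces. They proved that the unbiased reference estimate on which it relies exists exactly when the model lies in the span of the kernels at the sample points. They also observed that SIC can have a large variance. They asked whether adding bias, or some other strategy, could cure this, and how to handle measures closer to the test error.

Later work gives partial answers. Sugiyama et al. (2004) proposed a regularized SIC, and Lucka et al. (2018) documented the instability of the same unbiased estimate in inverse problems. Oracle inequalities are known for spectral methods (Cavalier et al., 2002; Cavalier and Golubev, 2006; Golubev, 2010) and for commuting estimators (Goldenshluger and Lepski, 2011). These are sufficient conditions, and they often compare with a penalized oracle. Lower bounds are known for particular spectra and smoothness classes (e.g., Tsybakov, 2000). Juditsky and Nemirovski (2022) reduce minimax estimation over unions of convex sets to pairs of sets, up to constant and logarithmic factors. To our knowledge, the best achievable performance has not been determined for a general collection of learning methods, even for two of them.

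We determine it here. The targets for which one linear method beats another by a given factor form a quadric, which is usually not convex. Our main theorem says that a quadratic criterion distinguishes two such quadrics as well as any procedure can, up to a constant in the error exponent. Thus the *form* of SIC is always adequate, while its *unbiasedness* can be very costly.

The construction of the criterion follows the saddle point method of Goldenshluger et al. (2015) and the quadratic lifting of Juditsky and Nemirovski (2016). The main new step is the matching lower bound. Optimality of quadratic statistics is classical in diagonal problems (Donoho and Nussbaum, 1990; Ingster and Suslina, 2003). Here the sampling operator, the error measure and the two methods have no common eigenbasis.

Section 2 formulates the problem and Section 3 reviews SIC. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices, and Table 1 lists the notation.

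Table 1: Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $f$ | RKHS and learning target function |
| $A$, $\boldsymbol K=AA^*$ | Sampling operator and kernel matrix |
| $\ell$, $M$ | Numbers of examples and of models |
| $\hat f_m=L_m\boldsymbol y$ | Learning result of model $m$ |
| $J_m$, $V_m$ | Its generalization error and variance |
| $s_{m,m'}$ | Separation between two models |
| $\varepsilon_*$, $\rho_*$ | Critical levels derived from the separation |
| $\Pi$ | Price of model selection |

## 2. Problem Formulation

Let $f$ belong to an RKHS $\mathcal H$ of any dimension, with kernel $K$. Fix any sample points $\boldsymbol x_1,\dots,\boldsymbol x_\ell$ and put $Af=(f(\boldsymbol x_i))_{i\le\ell}$. We observe

$$\boldsymbol y=Af+\sigma\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(0,\boldsymbol I),$$

with $\sigma$ known. Error is measured by a continuous seminorm $\|\cdot\|$ on $\mathcal H$ that comes from a semi-inner product. Examples are the RKHS norm, the RKHS norm of the projection onto the span of the $K(\cdot,\boldsymbol x_i)$, and the $L^2$ norm under a given test distribution for which $K(\boldsymbol x,\boldsymbol x)$ is integrable. On $\mathbb R^\ell$, $\|\cdot\|$ denotes the Euclidean norm.

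There are $M\ge2$ models. Model $m$ returns $\hat f_m=L_m\boldsymbol y$, where $L_m:\mathbb R^\ell\to\mathcal H$ is any linear map. Its generalization error is

$$J_m(f)=\mathrm E\|\hat f_m-f\|^2=\|f-L_mAf\|^2+V_m,\qquad V_m=\sigma^2\mathrm E\|L_m\boldsymbol\xi\|^2 .$$

We assume $V_m>0$. Theorems 1, 3 and 5 remain true if each $V_m$ is replaced throughout by a larger number, so they also cover penalized oracles.

We use two measures of performance. A rule $\hat m(\boldsymbol y)$ has *excess $\varepsilon$ at level $\alpha$* if

$$\mathrm P\Big(J_{\hat m}(f)\ge(1+\varepsilon)\min_mJ_m(f)\Big)\le\alpha\quad\text{for all }f\in\mathcal H .$$

The *price of model selection* is

$$\Pi=\inf_{\tilde f}\sup_{f\in\mathcal H}\frac{\mathrm E\|\tilde f(\boldsymbol y)-f\|^2}{\min_mJ_m(f)},\tag{1}$$

where $\tilde f$ ranges over all estimators, including non-linear ones that are not among the candidates. The first measure concerns nearly exact selection. The second is the best constant in an oracle inequality. Below, $c$ and $C$ denote positive universal constants.

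## 3. Subspace Information Criterion: Review

For a kernel model, $L=A^*\boldsymbol X$ with a learning matrix $\boldsymbol X$. Ridge regression has $\boldsymbol X=(\boldsymbol K+\lambda\boldsymbol I)^{-1}$, and subset regression is least squares on some of the columns of $\boldsymbol K$. When $\boldsymbol K$ is invertible, SIC equals

$$\boldsymbol y^\top\boldsymbol X^\top\boldsymbol K\boldsymbol X\boldsymbol y-2\boldsymbol y^\top\boldsymbol X\boldsymbol y+2\sigma^2\operatorname{tr}\boldsymbol X\tag{2}$$

up to a term common to all models (Sugiyama and Müller, 2002). Its difference between two models therefore has the form

$$\sigma^{-2}\boldsymbol y^\top\boldsymbol Q\boldsymbol y-\operatorname{tr}\boldsymbol Q-\tau,\tag{3}$$

with $\boldsymbol Q$ symmetric and $\tau$ real. We call any statistic (3) a *quadratic criterion*. It prefers the first model of a pair when positive, and the second otherwise. SIC takes $\boldsymbol Q$ and $\tau$ from the requirement of unbiasedness. We shall optimize them.

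## 4. Optimal Selection among Linear Learning Methods

### 4.1 The Separation between Two Models

Let $\mathcal F_{m,m'}(a)$ be the set of targets with $J_{m'}(f)\ge(1+a)J_m(f)$. For a finite sum $\Omega=\sum_jf_j\otimes f_j$, that is, a positive operator of finite rank on $\mathcal H$, put

$$J_m(\Omega)=\sum_j\|f_j-L_mAf_j\|^2+V_m,\qquad \boldsymbol Z(\Omega)=\sigma^{-2}A\Omega A^* .$$

Both are affine in $\Omega$. Let $\mathcal O_{m,m'}(a)$ be the convex set of $\Omega$ with $J_{m'}(\Omega)\ge(1+a)J_m(\Omega)$. For positive semidefinite matrices, define

$$d(\boldsymbol Z,\boldsymbol Z')=\max_{\boldsymbol Q=\boldsymbol Q^\top}\Big[\operatorname{tr}\boldsymbol Q(\boldsymbol Z-\boldsymbol Z')-\operatorname{tr}\boldsymbol Q^2(\boldsymbol Z+\boldsymbol Z'+2\boldsymbol I)\Big].\tag{4}$$

This is a jointly convex function, and a regularized relative of the Bures metric. For $a,b>0$, the *separation* is

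$$s_{m,m'}(a,b)=\inf\big\{d(\boldsymbol Z(\Omega),\boldsymbol Z(\Omega')):\ \Omega\in\mathcal O_{m,m'}(a),\ \Omega'\in\mathcal O_{m',m}(b)\big\},$$

with $\inf\emptyset=\infty$. It is nondecreasing in $a$ and $b$.

**Theorem 1** *Let $s=s_{m,m'}(a,b)$.*

*(i) There is a quadratic criterion that prefers the worse of the two models with probability at most $e^{-s/8}$, for every $f$ in $\mathcal F_{m,m'}(a)\cup\mathcal F_{m',m}(b)$.*

*(ii) For every $x>s$, there are priors on $\mathcal F_{m,m'}(a)$ and $\mathcal F_{m',m}(b)$ under which the laws $P,P'$ of $\boldsymbol y$ satisfy*

$$\max\{\mathrm{KL}(P\|P'),\mathrm{KL}(P'\|P)\}\le225\max(x,\sqrt x).$$

The proof is in Appendix A. By (ii), no procedure has a worst-case error probability below $\frac14\exp(-225\max(s,\sqrt s))$. The separation is thus the optimal error exponent, up to constants.

### 4.2 Selecting a Nearly Best Model

Define

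$$\varepsilon_*(x)=\inf\{\varepsilon>0:\ s_{m,m'}(\varepsilon,\varepsilon)\ge x\text{ for all }m\ne m'\}.$$

The next lemma turns constants in the exponent into constants in the excess.

**Lemma 2** *Let $u\ge1$, and write $s$ for $s_{m,m'}$.*

*(i) If $u\varepsilon\le1$, then $s(u\varepsilon,u\varepsilon)\ge u^2s(\varepsilon,\varepsilon)/36$.*

*(ii) If $a,b\ge1$, then $s(2ua,2ub)\ge u\,s(a,b)$.*

*(iii) Always $\varepsilon_*(ux)\le72u\,\varepsilon_*(x)$. Moreover, $\varepsilon_*(ux)\le6\sqrt u\,\varepsilon_*(x)$ if the right side is below $1$.*

A criterion should work whichever candidates it is asked to compare. Accordingly, let $\mathcal E(\alpha)$ be the infimum of those $\varepsilon$ such that every subcollection of the models admits a rule with excess $\varepsilon$ at level $\alpha$.

**Theorem 3** *For $0<\alpha\le1/4$,*

$$\mathcal E(\alpha)\ge c\,\varepsilon_*(\log(1/\alpha)).$$

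*If $M=2$ or $\varepsilon_*(\log(M/\alpha))\le1$, then also*

$$\mathcal E(\alpha)\le C\,\varepsilon_*(\log(M/\alpha)).$$

*The upper bound is achieved by comparing all pairs with quadratic criteria and choosing the model with the most wins.*

For two models, the optimal excess is therefore determined up to universal constants at every level $\alpha$. For many models with small excess, Lemma 2 shows that the two bounds differ by at most $C\sqrt{\log M}$.

Call a sequence of problems *asymptotically selectable* if $\mathcal E(\alpha)\to0$ for every fixed $\alpha$. Everything, including the kernel and the error measure, may vary along the sequence.

**Corollary 4** *Asymptotic selectability requires $\varepsilon_*(1)\to0$, and it holds if $\varepsilon_*(1)^2\log M\to0$. For bounded $M$, the condition $\varepsilon_*(1)\to0$ is necessary and sufficient.*

Lemma 2, Theorem 3 and Corollary 4 are proved in Appendix B.

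### 4.3 The Best Constant in an Oracle Inequality

In the expected error (1), a rare but very bad choice matters. This calls for more separation when one model is much better than the other. Define

$$\rho_*=\inf\{\varepsilon\ge1:\ s_{m,m'}(2^t\varepsilon,\varepsilon)\ge1+t\text{ for all }m\ne m'\text{ and }t=0,1,\dots\}.$$

**Theorem 5** *We have $1+\Pi\ge c\rho_*$. If $\rho_*<\infty$, there is a selection rule, built from quadratic criteria and the distances between the $\hat f_m$, such that*

$$\mathrm E\|\hat f_{\hat m}-f\|^2\le C\rho_*\log M\cdot\min_mJ_m(f)\quad\text{for all }f\in\mathcal H .$$

The rule and the proof are in Appendix C. The lower bound here concerns the given collection itself and every estimator.

The factor $\log M$ cannot be dropped in general. For $\boldsymbol K=\boldsymbol I$ and the $\ell$ projections onto single coordinates, $\rho_*$ is bounded. Yet Fano's inequality, applied to spikes of height $c\sigma\sqrt{\log\ell}$, gives $\Pi\ge c\log\ell$.

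### 4.4 An Explicit Expression for Ridge Parameter Selection

For the ridge parameter the logarithmic gap can be closed, even with a continuum of models. Use the RKHS norm, and let $k_i$ be the positive eigenvalues of $\boldsymbol K$, with unit eigenvectors $\boldsymbol u_i$. The functions $\varphi_i=k_i^{-1/2}A^*\boldsymbol u_i$ are orthonormal. With $\theta_i=\langle f,\varphi_i\rangle_{\mathcal H}$, the rotated data are $y_i=\sqrt{k_i}\,\theta_i+\sigma\xi_i$. Consider

$$\hat f_\lambda=\sum_ih_\lambda(k_i)\frac{y_i}{\sqrt{k_i}}\varphi_i,\qquad\lambda\in[\lambda_{\min},\lambda_{\max}],$$

where $h_\lambda(k)\in[0,1]$ is continuous and nonincreasing in $\lambda$. Ridge regression has $h_\lambda(k)=k/(k+\lambda)$. The variant used in the experiments of Sugiyama and Müller (2002) has $h_\lambda(k)=k^2/(k^2+\lambda)$. Put

$$V_\lambda=\sigma^2\sum_i\frac{h_\lambda(k_i)^2}{k_i},\qquad\Lambda_\lambda=\log\frac{eV_\lambda}{V_{\lambda_{\max}}},$$

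$$\Phi=\max\Big\{1,\ \max_{\lambda,i}\Big[(1-h_\lambda(k_i))^2+\frac{k_iV_\lambda}{\sigma^2\Lambda_\lambda}\Big]^{-1}\Big\}.\tag{5}$$

**Theorem 6** *For every kernel matrix, $c\Phi\le1+\Pi\le C\Phi$. The upper bound is attained by a data-driven choice of $\lambda$.*

The proof is in Appendix D. Separating the cases $h_\lambda(k_i)\le1/2$ and $h_\lambda(k_i)>1/2$ shows that $\Phi\le4\Lambda_{\lambda_{\min}}$. So the price of tuning a ridge parameter is at most logarithmic in the range of the variances.

### 4.5 Discussion

*Computation.* Let $\boldsymbol R=\boldsymbol Z-\boldsymbol Z'$, and let $\nu_i$ be the eigenvalues of $\boldsymbol Z+\boldsymbol Z'+2\boldsymbol I$. In the eigenbasis of the latter matrix, $d=\frac12\sum_{i,j}R_{ij}^2/(\nu_i+\nu_j)$. This matrix-fractional function is semidefinite representable. For kernel models and the RKHS norm, $\Omega$ enters only through its compression to the span of the $\varphi_i$ and the trace of the remainder. The separation is then a semidefinite program of size polynomial in $\ell$.

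*Noise variance.* Our rules use $\sigma$, and estimating it needs care. Suppose that $\boldsymbol X=(\boldsymbol K+\lambda\boldsymbol I)^{-1}$ and that $\sigma^2$ in (2) is replaced, at each $\lambda$, by the usual residual estimate

$$\frac{\|\boldsymbol y-\boldsymbol K\boldsymbol X\boldsymbol y\|^2}{\ell-\operatorname{tr}\boldsymbol K\boldsymbol X}=\frac{\lambda\|\boldsymbol X\boldsymbol y\|^2}{\operatorname{tr}\boldsymbol X}.$$

Since $\boldsymbol y^\top\boldsymbol X\boldsymbol y=\|\hat f_\lambda\|_{\mathcal H}^2+\lambda\|\boldsymbol X\boldsymbol y\|^2$, the criterion becomes $-\|\hat f_\lambda\|_{\mathcal H}^2$. It then always selects the smallest $\lambda$.

## 5. Illustrative Examples

All examples use the RKHS norm and $\sigma=1$. Constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ may depend on the decay exponent.

### 5.1 Polynomially Decaying Eigenvalues

Let $k_i=i^{-a}$ with $a>1$, and let $\lambda=p^{-a}$ for an integer $p$, the effective dimension. Model 1 is ridge regression with parameter $\lambda$, and model 2 uses $2\lambda$. Put $N=\lceil p^{(2a+2)/(2a+1)}\rceil$ and suppose $\ell\ge2N$. We show that the optimal excess is

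$$\mathcal E(1/4)\asymp\varepsilon_*(1)\asymp\eta:=p^{-a/(2a+1)}.$$

Direct calculation gives $V_1\asymp V_2\asymp V_1-V_2\asymp p/\lambda$, and $J_1\asymp J_2$ everywhere. Moreover,

$$J_2(\Omega)-J_1(\Omega)=\sum_iw_i\Omega_{ii}-(V_1-V_2),\qquad w_i\asymp\min(k_i/\lambda,\ \lambda^2/k_i^2).$$

Note that $k_N/\lambda\asymp\eta$ and $\eta^2p^2\asymp N$.

For the lower bound, take $\Omega'$ proportional to $\varphi_p\otimes\varphi_p$ with $J_2-J_1=-c_1\eta p/\lambda$. Obtain $\Omega$ by adding $c_2p/(\lambda N)$ to the diagonal entries $N<i\le2N$. If $c_1$ is small compared with $c_2$, then $\Omega$ and $\Omega'$ favor opposite models by a relative amount of order $\eta$. Also $d\le\|\boldsymbol Z-\boldsymbol Z'\|_F^2/8\asymp c_2^2$, which is below $1$ for small $c_2$.

For the upper bound, use in (4) the diagonal matrix with entries $N^{-1/2}\lambda w_i/k_i$ for $i\le N$ and zero beyond. Let $\Omega,\Omega'$ favor opposite models by a factor $1+\varepsilon$, and put $J=J_1(\Omega)+J_2(\Omega')$. Truncation changes the error differences by $O(\eta J)$, so the first trace in (4) is at least $N^{-1/2}\lambda J(\varepsilon-O(\eta))$. The second is $O(N^{-1}\lambda J+1)$. Since $N^{-1/2}\lesssim\eta$ and $N^{-1/2}\lambda J\gtrsim1/\eta$, we get $d\ge1$ when $\varepsilon$ is a large multiple of $\eta$.

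This matrix is that of SIC, truncated at $N$. Without truncation, the SIC difference at $f=0$ has standard deviation of order $\sqrt\ell/\lambda$ and mean of order $p/\lambda$. If $p\to\infty$ and $\ell/p^2\to\infty$, the central limit theorem shows that SIC picks a model that is worse by a constant factor with probability tending to $1/2$. The optimal excess nevertheless tends to zero.

### 5.2 Rapidly Decaying Eigenvalues

Let $k_i=\exp(-i^\gamma)$ with $0<\gamma\le1$, a decay typical of Gaussian kernels. Consider ridge regression with $\lambda\in[k_\ell,k_1]$, and put $\Lambda=\log(1/k_\ell)$. Then $\Lambda_\lambda\asymp\log(e/\lambda)$ and $V_\lambda\asymp\Lambda_\lambda^{1/\gamma-1}/\lambda$. For $k_i\ge\lambda$, the bracket in (5) has order

$$(\lambda/k_i)^2+(k_i/\lambda)\Lambda_\lambda^{1/\gamma-2}.$$

Consecutive eigenvalues have bounded ratio, so minimizing over $k_i$ gives

$$1+\Pi\asymp\begin{cases}1,&\gamma\le1/2,\\ \Lambda^{\frac23(2-1/\gamma)},&1/2<\gamma\le1.\end{cases}$$

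At $\gamma=1$ the price is $\Lambda^{2/3}$, while SIC pays at least $ce^{\Lambda}$. To see this, note that at $f=0$ SIC minimizes $\sum_i[(1-h_\lambda(k_i))^2\xi_i^2+2h_\lambda(k_i)]/k_i$. With probability bounded below, $\xi_\ell^2\ge17$ and $\sum_{i<\ell}\xi_i^2/k_i\le2/k_\ell$. On this event, $\lambda=k_\ell$ beats every $\lambda$ with $h_\lambda(k_\ell)\le1/4$. The error is then at least $1/k_\ell$, whereas the oracle error is bounded.

### 5.3 Kernel Subset Regression

Let $\ell=2$, let $\boldsymbol K$ have unit diagonal and off-diagonal entry $r\in(0,1)$, and let model $m$ use only $K(\cdot,\boldsymbol x_m)$. Put $f_m=K(\cdot,\boldsymbol x_m)/(\sqrt2(1-r))$. Then $J_m(f_m)\le1$, $\|A(f_1-f_2)\|=1$ and $\|f_1-f_2\|^2=1/(1-r)$. Inequality (9) below gives

$$\Pi\ge\frac1{8(1-r)}\ge\frac{\operatorname{cond}(\boldsymbol K)}{16}.$$

Here the instability belongs to the problem, and no modification of SIC can remove it.

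## 6. Conclusions and Future Prospects

The limits of model selection among linear learning methods are governed by one convex quantity, and criteria of the form of SIC reach them. The question of whether added bias can stabilize SIC therefore has a precise answer: optimizing its matrix achieves, up to the factors stated, whatever any method can.

Several limitations remain. For large general collections, our bounds differ by logarithmic factors in $M$. The lower bound of Theorem 3 concerns the hardest subcollection; a full collection may be easier when a third model beats both members of a difficult pair. The universal constants are large, and we have not optimized them. Finally, we assumed Gaussian noise of known variance. The corresponding limits for unknown variance remain to be found.

## Appendix A. Proof of Theorem 1

Rescale so that $\sigma=1$. We need three lemmas.

**Lemma 7** *The maximizer in (4) has operator norm at most $1/2$. For $0<\eta\le1$, the matrices $\boldsymbol W=(\boldsymbol Z+\eta^2\boldsymbol I)^{1/2}$ and $\boldsymbol W'=(\boldsymbol Z'+\eta^2\boldsymbol I)^{1/2}$ satisfy*

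$$\|\boldsymbol W-\boldsymbol W'\|_F^2\le6\,d(\boldsymbol Z,\boldsymbol Z')/\eta^2 .$$

*Proof.* Suppose $\boldsymbol S\succ0$ and $-\boldsymbol S\preceq\boldsymbol R\preceq\boldsymbol S$. The equation $\boldsymbol S\boldsymbol Q+\boldsymbol Q\boldsymbol S=\boldsymbol R$ has the solution $\int_0^\infty e^{-t\boldsymbol S}\boldsymbol Re^{-t\boldsymbol S}dt$, which lies between $-\boldsymbol I/2$ and $\boldsymbol I/2$. The first-order condition for (4) has this form, which proves the first claim.

Now put $\boldsymbol S=\boldsymbol W+\boldsymbol W'$ and $\boldsymbol R=\boldsymbol W-\boldsymbol W'$. For $\beta>0$, solve $\boldsymbol S\boldsymbol Q+\boldsymbol Q\boldsymbol S=2\beta\boldsymbol R$. Then $\|\boldsymbol Q\|_{\rm op}\le\beta$. From $\boldsymbol Z-\boldsymbol Z'=(\boldsymbol S\boldsymbol R+\boldsymbol R\boldsymbol S)/2$ we get $\operatorname{tr}\boldsymbol Q(\boldsymbol Z-\boldsymbol Z')=\beta\|\boldsymbol R\|_F^2$. In the eigenbasis of $\boldsymbol S$, with eigenvalues $\nu_i$,

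$$\operatorname{tr}\boldsymbol Q^2\boldsymbol S^2\le\tfrac12\sum_{i,j}Q_{ij}^2(\nu_i+\nu_j)^2=2\beta^2\|\boldsymbol R\|_F^2 .$$

Also $\operatorname{tr}\boldsymbol Q^2\boldsymbol R^2\le\beta^2\|\boldsymbol R\|_F^2$, and $\boldsymbol Z+\boldsymbol Z'+2\boldsymbol I\preceq(\boldsymbol S^2+\boldsymbol R^2)/(2\eta^2)$. Hence $d\ge(\beta-3\beta^2/(2\eta^2))\|\boldsymbol R\|_F^2$. Take $\beta=\eta^2/3$. ■

The next lemma is a case of rank reduction (Barvinok, 1995; Pataki, 1998).

**Lemma 8** *For symmetric $\boldsymbol B_1,\boldsymbol B_2$ and $\boldsymbol P\succeq0$, there is a vector $\boldsymbol g$ with $\boldsymbol g^\top\boldsymbol B_i\boldsymbol g=\operatorname{tr}\boldsymbol B_i$ for $i=1,2$ and $\boldsymbol g^\top\boldsymbol P\boldsymbol g\le\operatorname{tr}\boldsymbol P$.*

*Proof.* Start from $\boldsymbol Y=\boldsymbol I$. If $\boldsymbol Y\succeq0$ has rank at least two, the symmetric matrices supported on its range form a space of dimension at least three. So some nonzero $\boldsymbol H$ in this space has $\operatorname{tr}\boldsymbol B_i\boldsymbol H=0$ for both $i$. Choose its sign so that $\boldsymbol H\preceq0$ if it is semidefinite, and so that $\operatorname{tr}\boldsymbol P\boldsymbol H\le0$ otherwise. In both cases, moving $\boldsymbol Y$ along $\boldsymbol H$ until it first loses rank preserves $\boldsymbol Y\succeq0$ and $\operatorname{tr}\boldsymbol B_i\boldsymbol Y$, and does not increase $\operatorname{tr}\boldsymbol P\boldsymbol Y$. Repeat until $\boldsymbol Y=\boldsymbol g\boldsymbol g^\top$. ■

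**Lemma 9** *A polynomial of degree at most two in a Gaussian vector is at least its mean with probability at least $1/60$.*

*Proof.* After centering and diagonalizing, the polynomial is $X=\sum_i[a_i(\gamma_i^2-1)+b_i\gamma_i]$ with independent standard normal $\gamma_i$. Its variance is $v=\sum(2a_i^2+b_i^2)$, and we may assume $v>0$. Its fourth cumulant is $48\sum a_i^2(a_i^2+b_i^2)\le12v^2$, so $\mathrm EX^4\le15v^2$. Hölder's inequality gives $(\mathrm E|X|)^2\ge v/15$. Finally, $(\mathrm E|X|/2)^2=(\mathrm EX_+)^2\le v\,\mathrm P(X>0)$. ■

**Proof of (i).** If $\mathcal O_{m,m'}(a)$ is empty, always prefer $m'$. If only $\mathcal O_{m',m}(b)$ is empty, always prefer $m$.

Otherwise, Lemma 7 lets us restrict (4) to the compact convex set $\|\boldsymbol Q\|_{\rm op}\le1$. The objective is concave in $\boldsymbol Q$ and affine in $(\boldsymbol Z,\boldsymbol Z')$. By the minimax theorem (Sion, 1958), some such $\boldsymbol Q$ satisfies

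$$\inf_{\boldsymbol Z}\operatorname{tr}(\boldsymbol Q-\boldsymbol Q^2)\boldsymbol Z-\sup_{\boldsymbol Z'}\operatorname{tr}(\boldsymbol Q+\boldsymbol Q^2)\boldsymbol Z'\ge s+2\|\boldsymbol Q\|_F^2,$$

where $\boldsymbol Z$ and $\boldsymbol Z'$ range over the images of the two sets. Let $\tau$ be the midpoint of this infimum and supremum. For $\boldsymbol z=Af$, the mean of (3) is $\boldsymbol z^\top\boldsymbol Q\boldsymbol z-\tau$. Taking $\Omega=f\otimes f$ shows that on either set of targets the mean has the correct sign, and absolute value at least

$$\|\boldsymbol Q\boldsymbol z\|^2+\|\boldsymbol Q\|_F^2+s/2 .$$

The centered statistic is $U=2\boldsymbol z^\top\boldsymbol Q\boldsymbol\xi+\boldsymbol\xi^\top\boldsymbol Q\boldsymbol\xi-\operatorname{tr}\boldsymbol Q$. Diagonalize $\boldsymbol Q$ and use $-\log(1-t)-t\le t^2$ for $|t|\le1/2$. This gives

$$\log\mathrm Ee^{\pm U/4}\le\|\boldsymbol Q\boldsymbol z\|^2/4+\|\boldsymbol Q\|_F^2/8 .$$

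Markov's inequality bounds the error probability by $e^{-s/8}$.

**Proof of (ii).** Choose admissible $\Omega,\Omega'$ with $d(\boldsymbol Z,\boldsymbol Z')\le x$, and put $\eta=\min(1,x^{1/4})$. With $\boldsymbol W,\boldsymbol W'$ as in Lemma 7, let $D=\|\boldsymbol W-\boldsymbol W'\|_F\le\sqrt{6x}/\eta$. Write $q=J_{m'}-(1+a)J_m$ and $q'=J_m-(1+b)J_{m'}$. Primed objects below are built from $\Omega'$ in the same way as unprimed ones from $\Omega$.

*Step 1: split a Gaussian prior.* A centered Gaussian $F$ with covariance $\Omega$ has $\mathrm Eq(F)\ge0$. By conditioning on $AF$ plus independent noise of variance $\eta^2$, write

$$F=G\boldsymbol\gamma+w,\qquad G=\Omega A^*\boldsymbol W^{-1}.$$

Here $\boldsymbol\gamma\sim N(0,\boldsymbol I)$, and $w$ is an independent centered Gaussian with covariance $\Omega-GG^*$. Then

$$AG=\boldsymbol W-\eta^2\boldsymbol W^{-1},\qquad\boldsymbol C:=\operatorname{Cov}(Aw)=\eta^2\boldsymbol I-\eta^4\boldsymbol W^{-2}\preceq\eta^2\boldsymbol I .$$

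Since $\boldsymbol W,\boldsymbol W'\succeq\eta\boldsymbol I$, we have $\|\boldsymbol W^{-1}-\boldsymbol W'^{-1}\|_F\le D/\eta^2$. Therefore

$$\|AG-AG'\|_F\le2D,\qquad\|\boldsymbol C-\boldsymbol C'\|_F\le2\eta D\le2D .$$

*Step 2: fix the first component.* The map $\boldsymbol g\mapsto\mathrm Eq(G\boldsymbol g+w)$ is a quadratic form plus a constant, and its standard Gaussian average is nonnegative. The same holds for the primed map. Lemma 8 gives a single $\boldsymbol g$ such that

$$\mathrm Eq(G\boldsymbol g+w)\ge0,\qquad\mathrm Eq'(G'\boldsymbol g+w')\ge0,\qquad\|(AG-AG')\boldsymbol g\|\le2D .$$

*Step 3: condition on the quadric.* Let $\pi$ be the law of $G\boldsymbol g+w$ conditioned on $q\ge0$, and define $\pi'$ likewise. These are priors on the required sets. By Lemma 9, each conditioning event has probability at least $1/60$.

We use the transportation inequality $\mathcal W_2(\mu,\mathsf N)^2\le2\mathrm{KL}(\mu\|\mathsf N)$, valid for a standard Gaussian law $\mathsf N$ (Talagrand, 1996). Here $\mathcal W_2$ is the quadratic Wasserstein distance. Apply it to the standard Gaussian vector that generates $w$. Because $\boldsymbol C\preceq\eta^2\boldsymbol I$, conditioning moves the law of $A(G\boldsymbol g+w)$ by at most $\eta\sqrt{2\log60}\le3\eta$.

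*Step 4: add the noise in two halves.* Let $\mu,\mu'$ be the laws of $Af+N(0,\boldsymbol I/2)$ under $\pi,\pi'$. Without conditioning, they would be $N(AG\boldsymbol g,\boldsymbol C+\boldsymbol I/2)$ and its primed version. For covariance matrices that are at least $\boldsymbol I/2$, the square root is $1/\sqrt2$-Lipschitz in Frobenius norm. So these two Gaussians are within $2D+\sqrt2D$ in $\mathcal W_2$. By the triangle inequality,

$$\mathcal W_2(\mu,\mu')\le6\eta+(2+\sqrt2)D\le6\eta+9\sqrt x/\eta\le15\max(x^{1/2},x^{1/4}).$$

The laws $P,P'$ are $\mu,\mu'$ convolved with $N(0,\boldsymbol I/2)$. Convexity of relative entropy, applied to an optimal coupling, bounds both divergences by $\mathcal W_2(\mu,\mu')^2$. ■

## Appendix B. Proofs of Lemma 2, Theorem 3 and Corollary 4

**Lemma 2(i).** For $u\le6$ this follows from monotonicity, so let $u>6$. Put $\Delta=J_{m'}-J_m$ and $\Sigma=J_{m'}+J_m$. Model $m$ is better by the factor $1+\varepsilon$ exactly when $\Delta/\Sigma\ge\varepsilon/(2+\varepsilon)$.

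Take $\Omega_+$ and $\Omega_-$ admissible for $s(u\varepsilon,u\varepsilon)$. Then $\Delta_\pm:=\pm\Delta(\Omega_\pm)\ge u\varepsilon\,\Sigma(\Omega_\pm)/3$. Let $p=\Delta_-/(\Delta_++\Delta_-)$ and $\vartheta=6/u$. Form the two convex combinations of $\Omega_+$ and $\Omega_-$ that give weights $p\pm\vartheta p(1-p)$ to $\Omega_+$. For them,

$$\Delta=\pm\vartheta p\Delta_+,\qquad\Sigma\le2p\Sigma(\Omega_+)+2(1-p)\Sigma(\Omega_-)\le12p\Delta_+/(u\varepsilon).$$

Thus $|\Delta|/\Sigma\ge\varepsilon/2$, and they are admissible for $s(\varepsilon,\varepsilon)$. Their matrices satisfy

$$\boldsymbol Z-\boldsymbol Z'=2p(1-p)\vartheta(\boldsymbol Z_+-\boldsymbol Z_-),\qquad\boldsymbol Z+\boldsymbol Z'+2\boldsymbol I\succeq2p(1-p)(\boldsymbol Z_++\boldsymbol Z_-+2\boldsymbol I).$$

Rescaling $\boldsymbol Q$ by $\vartheta$ in (4) gives $d(\boldsymbol Z,\boldsymbol Z')\le\vartheta^2d(\boldsymbol Z_+,\boldsymbol Z_-)/2$, which proves the claim.

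**Lemma 2(ii).** We have $J_m(\Omega)/u\le J_m(\Omega/u)\le J_m(\Omega)$, and $(1+2ua)/u\ge1+a$. So dividing a pair admissible at $(2ua,2ub)$ by $u$ gives a pair admissible at $(a,b)$. By convexity and $d(0,0)=0$, this divides $d$ by at least $u$.

**Lemma 2(iii).** Suppose $s(\varepsilon,\varepsilon)\ge x$. If $6\sqrt u\,\varepsilon\le1$, part (i) gives separation $ux$ at level $6\sqrt u\,\varepsilon$. If $\varepsilon\ge1$, part (ii) gives it at level $2u\varepsilon$. In the remaining case, part (i) gives $s(1,1)\ge x/(36\varepsilon^2)$. Part (ii) then gives separation $ux$ at level $72u\varepsilon^2\le72u\varepsilon$. ■

**Theorem 3.** Suppose that every pair admits a rule with excess $\varepsilon$ at level $\alpha$. For a pair with finite separation $s=s_{m,m'}(\varepsilon,\varepsilon)$, the rule distinguishes the priors of Theorem 1(ii). Data processing gives

$$225\max(s,\sqrt s)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac13\log\frac1\alpha .$$

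Hence $s\ge675^{-2}\log(1/\alpha)$ for every pair, and Lemma 2(iii) gives the lower bound.

For the upper bound, take $\varepsilon>\varepsilon_*(8\log(M^2/\alpha))$ and use the criterion of Theorem 1(i) for each unordered pair. With probability at least $1-\alpha$, whenever $m$ beats $m'$ we have $J_m<(1+\varepsilon)J_{m'}$.

A model with the most wins beats any given opponent, or beats a model that beats that opponent; otherwise the opponent would have more wins. Thus $J_{\hat m}<(1+\varepsilon)^2\min_mJ_m$, with no square when $M=2$. The same argument applies to each subcollection. Lemma 2(iii) completes the proof. ■

**Corollary 4.** Necessity follows from Theorem 3 at $\alpha=1/4$. For sufficiency, Lemma 2(iii) gives $\varepsilon_*(\log(M/\alpha))\le6\varepsilon_*(1)\sqrt{\log(M/\alpha)}$ eventually, and the right side tends to zero. ■

## Appendix C. Proof of Theorem 5

**Lower bound.** Let $\tilde f$ have ratio at most $\Pi'$ in (1), where $\Pi'\ge1$. Between two models, prefer the one with the smaller value of $S_m=\|\hat f_m-\tilde f\|^2+V_m$. We claim that

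$$\mathrm P(S_{m'}\le S_m)\le10\beta,\qquad\beta=\sqrt{\Pi'J_m/J_{m'}}.\tag{6}$$

We may assume $\beta\le1/10$. The variable $U=S_m+\|\tilde f-f\|^2$ has mean at most $6\Pi'J_m$, so $\mathrm P(U>\beta J_{m'})\le6\beta$.

If $S_{m'}\le S_m$ and $U\le\beta J_{m'}$, then $V_{m'}\le\beta J_{m'}$ and $\|\hat f_{m'}-f\|^2\le2\beta J_{m'}$. Consequently,

$$\|\sigma L_{m'}\boldsymbol\xi\|^2\ge(J_{m'}-V_{m'})/2-2\beta J_{m'}\ge J_{m'}/4 .$$

When $V_{m'}\le\beta J_{m'}$, this event has probability at most $4\beta$. This proves (6).

Take $\varepsilon=10^4\Pi'$. By (6), the error probabilities on $\mathcal F_{m,m'}(2^t\varepsilon)$ and $\mathcal F_{m',m}(\varepsilon)$ are at most $2^{-t/2}/10$ and $1/10$. Any priors on these sets therefore satisfy

$$\mathrm{KL}(P'\|P)\ge0.9\log(10\cdot2^{t/2})-\log2\ge0.3(1+t).$$

Theorem 1(ii) gives $s_{m,m'}(2^t\varepsilon,\varepsilon)\ge750^{-2}(1+t)$. Lemma 2(ii) then gives $\rho_*\le C\Pi'$.

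**The rule.** Put $\varepsilon=96\rho_*\log(2M)$. By Lemma 2(ii),

$$s_{m,m'}(2^t\varepsilon,\varepsilon)\ge24(1+t)\log(2M).$$

For each ordered pair and each $t$, take the criterion of Theorem 1(i) for these levels. Its error probability is at most $\delta_t=(2M)^{-3(1+t)}$.

Let $t(m,m')$ be the supremum of the $t$ at which this criterion prefers $m$, or $-1$ if there is none. Say that $m$ beats $m'$ if $t(m,m')>t(m',m)$, breaking ties by index. With $\kappa=4\log(2M)$, let $\hat m$ minimize

$$\Gamma_m=4\kappa V_m+\max_{m'\text{ beats }m}\big(\|\hat f_m-\hat f_{m'}\|^2-4\kappa V_{m'}\big)_+ ,$$

where an empty maximum is zero. This last step combines the devices of Birgé (2006) and Goldenshluger and Lepski (2011).

**Upper bound.** Let $f\in\mathcal F_{m,m'}(2^t\varepsilon)$. Then $t(m,m')\ge t>t(m',m)$, except with probability at most $\delta_t+\sum_{t'\ge t}\delta_{t'}\le3\delta_t$.

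Let $\rho$ be the smallest number, at least $1$, such that $J_m\le\rho J_{m'}$ whenever $m$ beats $m'$. A union bound gives $\mathrm P(\rho>1+2^t\varepsilon)\le64^{-t}$, so $\mathrm E\rho^2\le C\varepsilon^2$.

For $0\le w_i\le w$, the chi-square moment generating function gives

$$\mathrm E\exp\Big(\sum_iw_i\xi_i^2/(4w)\Big)\le\exp\Big(\sum_iw_i/(2w)\Big).\tag{7}$$

Hence $\zeta=\max_m(\|\sigma L_m\boldsymbol\xi\|^2/V_m-\kappa)_+$ satisfies $\mathrm P(\zeta>u)\le e^{-u/4}$. For every $m$,

$$e_m:=\|\hat f_m-f\|^2\le2(1+\zeta)J_m+2\kappa V_m .\tag{8}$$

Let $o$ minimize $J_m(f)$, and put $B=(\kappa+\rho(1+\zeta))J_o$. Then $e_o\le2B$. Applying (8) to the models that beat $o$ gives

$$\Gamma_{\hat m}\le\Gamma_o\le4\kappa J_o+2e_o+4\rho(1+\zeta)J_o\le8B .$$

If $\hat m$ beats $o$, then (8) gives $e_{\hat m}\le2B+\Gamma_{\hat m}/2\le6B$. If $o$ beats $\hat m$, then $\|\hat f_{\hat m}-\hat f_o\|^2\le\Gamma_{\hat m}+4\kappa V_o\le12B$, so $e_{\hat m}\le28B$. Thus $e_{\hat m}\le28B$ in all cases. By the Cauchy–Schwarz inequality, $\mathrm EB\le C\rho_*J_o\log M$. ■

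## Appendix D. Proof of Theorem 6

**Lower bound.** We use the constrained risk argument of Brown and Low (1996). The likelihood ratio of $f'$ to $f$ has second moment $\exp(\|A(f-f')\|^2/\sigma^2)$ under $f$. Write $J_*=\min_mJ_m$. The triangle and Cauchy–Schwarz inequalities give

$$\|f-f'\|\le\sqrt{\Pi J_*(f')}+e^{\|A(f-f')\|^2/(2\sigma^2)}\sqrt{\Pi J_*(f)}.\tag{9}$$

Let $D$ be the bracket in (5) for some $(\lambda,i)$. Take $f=0$ and $f'=(V_\lambda/D)^{1/2}\varphi_i$. Then $J_*(f)=V_{\lambda_{\max}}$, $J_*(f')\le2V_\lambda$ and $\|Af'\|^2\le\sigma^2\Lambda_\lambda$. So (9) gives $1/D\le(\sqrt2+\sqrt e)^2\Pi\le10\Pi$.

**Upper bound.** We apply the method of Lepski (1990) to auxiliary projection estimators. Let $v_j=\min(2^jV_{\lambda_{\max}},V_{\lambda_{\min}})$ for $j=0,1,\dots$, stopping when $V_{\lambda_{\min}}$ is reached. Let $\lambda_j$ be the smallest parameter with variance $v_j$, and write $\Lambda_j=\Lambda_{\lambda_j}$. The bias is nondecreasing in $\lambda$, so $\min_jJ_{\lambda_j}\le2\min_\lambda J_\lambda$.

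Define increasing sets and the corresponding estimators by

$$I_j=\{i:(1-h_{\lambda_j}(k_i))^2\le1/(2\Phi)\},\qquad g_j=\sum_{i\in I_j}y_i\varphi_i/\sqrt{k_i}.$$

The squared bias $b_j$ of $g_j$ is at most $2\Phi J_{\lambda_j}$. For $i\in I_j$, we have $h_{\lambda_j}(k_i)>1/4$. This and (5) give

$$\sum_{i\in I_j}\sigma^2/k_i\le16v_j,\qquad\max_{i\in I_j}\sigma^2/k_i\le2\Phi v_j/\Lambda_j=:w .$$

Let $n_j=\sum_{i\in I_j}\sigma^2\xi_i^2/k_i$ and $p_j=48\Phi v_j$. By (7), $\mathrm P(n_j>p_j+4wu)\le e^{-2\Lambda_j-u}$. Therefore $\nu=\max_j(n_j-p_j)_+$ satisfies

$$\mathrm E\nu\le\sum_j8\Phi v_j(v_0/v_j)^2\le C\Phi v_0 .$$

Let $\hat\jmath$ minimize

$$\Gamma_j=2p_j+\max_{j'\ge j}(\|g_{j'}-g_j\|^2-2p_{j'})_+ .$$

For $j'\ge j$, nesting gives $\|g_{j'}-g_j\|^2\le2b_j+2n_{j'}$. Hence $\Gamma_j\le2(b_j+p_j+\nu)$. Also $\|g_{\hat\jmath}-g_j\|^2\le\Gamma_{\hat\jmath}+\Gamma_j\le2\Gamma_j$. It follows that

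$$\|g_{\hat\jmath}-f\|^2\le10(b_j+p_j+\nu)\quad\text{for every }j,$$

and so $\mathrm E\|g_{\hat\jmath}-f\|^2\le C\Phi\min_\lambda J_\lambda(f)$.

Finally, let $\hat\lambda$ be the $\lambda_j$ whose learning result is closest to $g_{\hat\jmath}$. For every $j$,

$$\|\hat f_{\hat\lambda}-f\|\le2\|g_{\hat\jmath}-f\|+\|\hat f_{\lambda_j}-f\|.$$

Squaring and taking expectations completes the proof. ■
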